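# Sharp gaps for the time spent away from a turnpike in planar variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak turnpike property requires that approximate solutions on $[0,T]$ spend a bounded time away from the turnpike. We ask when a bound $O(\varphi(T))$, with $\varphi$ nondecreasing, already implies it. The integrands are autonomous, coercive and convex in the velocity. For $C^2$ integrands in the plane the implication holds if and only if $\int^\infty \frac{\log T}{T\varphi(T)}\,dT=\infty$. For planar $C^k$ integrands, $k\ge3$, with positive definite Hessian in the velocity, the critical power of $T$ is $1/2-1/k$. In dimension $n\ge2$ no unbounded $\varphi$ suffices for the class $C^k$ with $k<2n-2$, whereas in dimension three some unbounded $\varphi$ suffices for the class $C^4$.

**Keywords:** approximate solution, good function, Mañé potential, Morse–Sard theorem, turnpike property.

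## 1. Introduction

Solutions of variational problems on long intervals often remain near a set that depends only on the integrand. This set is called a turnpike. A standard way to express the phenomenon is to bound the time spent away from the turnpike independently of the horizon. See Zaslavski (1996, 2008) for variational problems, and Faulwasser, Korda, Jones and Bonvin (2017) and Trélat and Zhang (2018) for optimal control.

In this paper we ask how slowly this time can grow when it is not bounded. We consider the problems
$$
I^f(0,T,z)=\int_0^T f(z(t),z'(t))\,dt\to\min,\qquad z(0)=x,\quad z(T)=y, \tag{P}
$$
over absolutely continuous (a.c.) functions $z:[0,T]\to\mathbb R^n$. The infimum is denoted by $U^f(0,T,x,y)$. We call $z$ a *$\delta$-approximate solution* if $I^f(0,T,z)\le U^f(0,T,z(0),z(T))+\delta$.

Let $\mathcal A$ be the class of continuous $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ that satisfy the assumptions of Zaslavski (2008), for some $a>0$ and some increasing $\psi:[0,\infty)\to[0,\infty)$ tending to infinity:

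A(i) $f(x,\cdot)$ is convex for every $x$;

A(ii) $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$;

A(iii) given $M,\epsilon>0$, there are $R,\delta>0$ such that $|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max_i f(x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge R$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over a.c. functions $v:[0,\infty)\to\mathbb R^n$. Such a function is *good* if $I^f(0,T,v)-\mu(f)T$ is bounded. The set of its limit points as $t\to\infty$ is denoted by $\Omega(v)$. The integrand has the *asymptotic turnpike property* (ATP) if all good functions have the same limit set, which is then denoted by $H(f)$.

Write $d(x,D)$ for the distance from a point to a set and $\operatorname{dist}$ for the Hausdorff distance. For a nonempty compact set $D$ and $z:[0,T]\to\mathbb R^n$, the set of *exceptional times* is
$$
E(z,D,\epsilon,L)=\{\tau\in[0,T-L]:\ \operatorname{dist}(D,z([\tau,\tau+L]))>\epsilon\}.
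$$
A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$. We say that $f$ has $(\mathrm{WTP})_\varphi$ with turnpike $D$ if for all $M,\epsilon>0$ there are $\delta,L,l>0$ such that
$$
\operatorname{mes}E(z,D,\epsilon,L)\le l\,\varphi(T)
$$
for every $T\ge L$ and every $\delta$-approximate solution $z$ with $|z(0)|,|z(T)|\le M$.

For $\varphi\equiv1$ this is the *weak turnpike property* (WTP). By Zaslavski (2008, Corollary 1 and Theorem 3), $f$ has (WTP) with turnpike $D$ if and only if it has (ATP) and $H(f)=D$.

Our first theorem shows that, under a mild regularity assumption in the plane, a much weaker hypothesis gives the same conclusion. Call $f$ *locally semiconcave* if on each ball of $\mathbb R^{2n}$ it satisfies $f(y+e)+f(y-e)-2f(y)\le\Lambda|e|^2$ for some $\Lambda$. All $C^2$ integrands have this property.

**THEOREM 1.** *Let $n=2$, let $f\in\mathcal A$ be locally semiconcave, and let the gauge $\varphi$ satisfy*
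$$
\int_1^\infty\frac{\log T}{T\varphi(T)}\,dT=\infty. \tag{1}
$$
*If $f$ has $(\mathrm{WTP})_\varphi$ with turnpike $D$, then it has (WTP) with turnpike $D$.*

Thus the time spent away from the turnpike has a gap in its possible growth. More smoothness widens the gap, and a gap persists in dimension three.

**THEOREM 2.** *Let $n=2$, let $k\ge3$ be an integer, and let $f\in\mathcal A\cap C^k$ have $\partial_u^2f$ positive definite everywhere. Let the gauge $\varphi$ satisfy*
$$
\liminf_{T\to\infty}\frac{\varphi(T)\log T}{T^{1/2-1/k}}=0.
$$
*If $f$ has $(\mathrm{WTP})_\varphi$ with turnpike $D$, then it has (WTP) with turnpike $D$.*

**THEOREM 3.** *Let $n=3$. There is an unbounded gauge $\varphi$ such that every $f\in\mathcal A\cap C^4$ having $(\mathrm{WTP})_\varphi$ has (WTP) with the same turnpike.*

We turn to sharpness. A *$\varphi$-example of class $C^k$* is an integrand
$$
f(x,u)=|u-X(x)|^2+V(x),\qquad X\in C_c^\infty,\quad V\in C^k,
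$$
that belongs to $\mathcal A$, has $(\mathrm{WTP})_\varphi$ with turnpike $\{0\}$, and does not have (WTP) with any turnpike. For noninteger $k$, $C^k$ denotes the local Hölder class.

**THEOREM 4.** *Let $n=2$. If the integral in (1) converges, then there is a $\varphi$-example of class $C^2$.*

**THEOREM 5.** *Let $n\ge2$. There is a $\varphi$-example of class $C^k$ in each of the following cases:*

*(i) $1\le k<2n-2$ and $\varphi$ is any unbounded gauge;*

*(ii) $2n-2\le k\le\infty$ and $\varphi(T)=\max\{1,T^\alpha\}$ with $\alpha>1/2-(n-1)/k$.*

Theorems 1 and 4 together give the following criterion.

**COROLLARY 1.** *The properties $(\mathrm{WTP})_\varphi$ and (WTP) are equivalent for all planar integrands in $\mathcal A\cap C^2$ if and only if (1) holds.*

The table illustrates the planar results.

| Class | Growth of $\varphi$ that forces (WTP) | Growth that does not |
|---|---|---|
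| $C^k$, $k<2$ | bounded | any unbounded growth |
| $C^2$ | $(\log T)^2\log\log T$ | $(\log T)^2(\log\log T)^{1+\epsilon}$ |
| $C^k$, $k=3,4,\dots$, $\partial_u^2f>0$ | $o(T^{1/2-1/k}/\log T)$ | $T^{1/2-1/k+\epsilon}$ |
| $C^\infty$, $\partial_u^2f>0$ | $T^{1/2-\epsilon}$ | $T^{1/2+\epsilon}$ |

We do not decide the borderline power in Theorem 2, the size of the gap in Theorem 3, or the existence of a gap when $n\ge4$ and $k\ge2n-2$.

We know of no earlier gap theorem of this kind. The closest work in method concerns the quotient Aubry set. Mather (2003), Sorrentino (2008) and Fathi, Figalli and Rifford (2009) proved that this set is small in low dimension, and that its stationary part is small when $k\ge2n-2$. These results give no rates, and rates are what we need. From Fathi, Figalli and Rifford we borrow the separate treatment of stationary and moving points and the gradient bound in Lemma 3.

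Proposition 2 below is a quantitative counterpart of the planar $C^{1,1}$ Morse–Sard theorem of Bates (1993). The use of Taylor polynomials in Section 5 follows Yomdin (1983). Our examples combine the Lagrangians of Mañé (1992) with critical arcs in the tradition of Whitney (1935). Mather (2004) used such arcs in this subject for $k<2n-2$, and Fathi related his examples to Assouad's embeddings (see Sorrentino, 2008).

## 2. Auxiliary results

The letters $C,c$ denote positive constants which may change from line to line. They never depend on $T$, $\kappa$, $j$ or the square under consideration. We write $B_R$ for the closed ball of radius $R$ about $0$, and $\operatorname{mes}$ for outer Lebesgue measure. By mollification, an almost everywhere bound on the gradient of a Lipschitz function by a continuous function can be integrated along every a.c. curve.

Subtracting a constant from $f$, we assume that $\mu(f)=0$.

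**PROPOSITION 1** (see Zaslavski, 2008, Section 1, formula (12) and Proposition 10). *Let $f\in\mathcal A$ and $\mu(f)=0$.*

*(a) There is a continuous $p:\mathbb R^n\to\mathbb R$ such that every a.c. curve satisfies*
$$
\sigma(t_1,t_2,z):=I^f(t_1,t_2,z)-p(z(t_2))+p(z(t_1))\ge0. \tag{2}
$$

*(b) Good functions exist and are bounded.*

*(c) Every sequence of a.c. functions on a compact interval with $I^f\le M$ has a subsequence converging uniformly to an a.c. function with $I^f\le M$.*

A curve with $\sigma\le\delta$ is a $\delta$-approximate solution. A curve with $\sigma=0$ is called *calibrated*. Applying (2) to segments of unit speed shows that $p$ is locally Lipschitz. Hence, by A(ii), calibrated curves in a bounded set have uniformly bounded speed.

Fix a good function $v$. The function $\sigma(0,T,v)$ is nondecreasing and bounded, so $\sup_{t'>t}\sigma(t,t',v)\to0$ as $t\to\infty$. By (c), whenever $t_i\to\infty$, a subsequence of $v(t_i+\cdot)$ converges locally uniformly to a calibrated curve $[0,\infty)\to\Omega(v)$. In particular, such a curve starts at every point of $\Omega(v)$.

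For $0<\kappa\le1$ set
$$
\Phi_\kappa(x,y)=\inf\{\sigma(0,t,z)+\kappa t:\ t>0,\ z(0)=x,\ z(t)=y\},
\qquad h(\kappa)=\max_{x,y\in\Omega(v)}\Phi_\kappa(x,y).
$$
Up to the terms containing $p$, this is the Mañé potential at level $\kappa$ above the critical value. It satisfies the triangle inequality, and $\Phi_\kappa(x,y)\le C|x-y|$ on bounded sets. The function $h$ is nondecreasing.

**LEMMA 1.** *If $f$ has $(\mathrm{WTP})_\varphi$ with turnpike $D$ and $\Omega(v)\ne D$, then for all large $T$*
$$
1/\varphi(T)\le C\big(h(1/T)+1/T\big).
$$

*Proof.* Suppose first that $D\not\subset\Omega(v)$. For small $\epsilon$, every time in $[0,T-L]$ is exceptional for a calibrated curve in $\Omega(v)$. Hence $\varphi(T)\ge cT$ for large $T$.

Otherwise choose $x\in\Omega(v)\setminus D$ and $y\in D\subset\Omega(v)$. Take $\delta\le1/2$, $L$ and $l$ corresponding to $\epsilon=d(x,D)/3$ and $M>\sup|v|$. Let $T\ge2L$, $\kappa=1/T$ and $H=h(\kappa)+\kappa$.

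There is a loop from $x$ through $y$ back to $x$, of some duration $t$, with $\sigma+\kappa t\le2H$. Repeat it $N=\lfloor\delta/(2H)\rfloor$ times. This takes time at most $T/2$. Continue with a calibrated curve in $\Omega(v)$ until time $T$. The result is a $\delta$-approximate solution.

In each loop, the initial piece up to the first exit from the $\epsilon$-ball about $x$ has action at most $C$. By A(ii), its duration $t'$ satisfies $\epsilon\le Kt'+(C+at')/\psi(K)$ for all large $K$, so $t'\ge c$. All times in these pieces are exceptional. Thus $l\varphi(T)\ge cN$. Since $\varphi\ge1$, we obtain $1/H\le C\varphi(T)$. ∎

Theorems 1–3 will follow from upper bounds for $h$. Given $\kappa$, choose $x_0,y_0\in\Omega(v)$ with $\Phi_\kappa(x_0,y_0)=h(\kappa)$ and put $w=\Phi_\kappa(x_0,\cdot)$. Then $w$ is locally Lipschitz, $w(x_0)=0$, and every a.c. curve satisfies
$$
w(z(t_2))-w(z(t_1))\le\sigma(t_1,t_2,z)+\kappa(t_2-t_1). \tag{3}
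$$

**LEMMA 2.** *Let $\tau>0$ and $0<y<h(\kappa)-\kappa\tau$. There is a calibrated curve $u:[0,\tau]\to\Omega(v)$ with $y\le w(u(t))\le y+\kappa t$ for all $t$.*

*Proof.* Choose $a_i<b_i$ with $a_i\to\infty$, $v(a_i)\to x_0$ and $v(b_i)\to y_0$. For large $i$, let $t_i$ be the last time in $[a_i,b_i]$ at which $w(v)=y$. Then $w(v)\ge y$ on $[t_i,b_i]$, and (3) gives $b_i-t_i>\tau$ for large $i$. Take a limit of $v(t_i+\cdot)$. The upper bound follows from (3). ∎

Put $V(x)=f(x,0)$. Applying (2) to constant curves gives $V\ge0$. A locally semiconcave $f\in\mathcal A$ is locally Lipschitz, and by A(i) it is differentiable in $u$. Put $q(x)=\partial_uf(x,0)$.

**LEMMA 3.** *Let $f$ be locally semiconcave. On each ball, $\sqrt V$ is Lipschitz and, almost everywhere,*
$$
|\nabla p-q|\le C\sqrt V,\qquad |\nabla w|\le C\sqrt{V+\kappa}.
$$

*Proof.* At a point of differentiability of $V$ we have $0\le V(x)+\nabla V(x)\cdot e+C|e|^2$ for $|e|\le1$. Hence $|\nabla V|\le C\sqrt V$, which proves the first assertion.

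At a point of differentiability of $p$ and $w$, (3) gives
$$
\nabla(p+w)\cdot u\le f(x,u)+\kappa\le V+\kappa+q\cdot u+C|u|^2,\qquad |u|\le1.
$$
Taking $|u|=\min\{1,\sqrt{V+\kappa}\}$ yields $|\nabla(p+w)-q|\le C\sqrt{V+\kappa}$. In the same way, (2) yields $|\nabla p-q|\le C\sqrt V$. ∎

The next lemma will also be used after rescaling, so we state it for general data.

**LEMMA 4.** *Let $n\in\{2,3\}$, $R,\Lambda\ge1$ and $\beta,\kappa\in(0,1]$. Let $F$ be $\Lambda$-Lipschitz and semiconcave with constant $\Lambda$ on $B_{R+1}\times B_{R+1}$, and convex in its second variable. Let $P$ be $\Lambda$-Lipschitz on $B_{R+1}$, and let $w:B_{R+1}\to\mathbb R$. Define $\sigma$ using $F,P$ in place of $f,p$, and assume (2) and (3) for curves with $|z|,|z'|\le R+1$.*

*Let $Y$ be the set of values $w(u(0))$ over calibrated curves $u:[0,3]\to B_R$ such that*
$$
|u'|\le R,\qquad w(u(3))\ge w(u(0)),\qquad F(u(1),0)\ge\beta.
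$$
*Then for each $y\in Y$ there is $x\in B_R$, with one coordinate in $\frac{\beta}{6\Lambda}\mathbb Z$, such that*
$$
|w(x+e)-y|\le4\Lambda|e|^2+2\kappa\qquad(|e|\le1). \tag{4}
$$
*If $n=2$, then $\operatorname{mes}Y\le C(R,\Lambda)\sqrt\kappa/\beta$.*

*Proof.* Let $u$ correspond to $y$, and let $\Delta=\operatorname{diam}u([1,2])$. Jensen's inequality gives
$$
0=\sigma(1,2,u)\ge F(u(1),u(2)-u(1))-2\Lambda\Delta\ge\beta-3\Lambda\Delta.
$$
So $u([1,2])$ is not contained in an open cell of the grid of mesh $\beta/(6\Lambda)$. Let $x=u(t_0)$, $t_0\in[1,2]$, lie on the grid.

Put $u_e(t)=u(t)+\max\{0,1-|t-t_0|\}\,e$. By semiconcavity,
$$
\sigma(0,3,u_e)+\sigma(0,3,u_{-e})\le4\Lambda|e|^2.
$$
Both terms are nonnegative. Applying (3) to $u_e$ on $[0,t_0]$ and on $[t_0,3]$ gives (4).

For $n=2$, the part of the grid in $B_R$ has a $\sqrt\kappa$-net with at most $C/(\beta\sqrt\kappa)$ points. By (4), each $y\in Y$ is within $C\kappa$ of the value of $w$ at one of them. ∎

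**LEMMA 5.** *Let $K\subset\mathbb R^n$ be closed and nonempty, and let $1\le\nu\le n$. Let $g:K\to\mathbb R$ be bounded and satisfy $|g(x)-g(y)|\le A|x-y|^\nu$. Then $g$ has a locally Lipschitz extension $G$ with $\inf g\le G\le\sup g$ and $|\nabla G(x)|\le C_nA\,d(x,K)^{\nu-1}$ almost everywhere.*

*Proof.* The function $\min_{y\in K}\{g(y)+2^{\nu+1}A|x-y|^\nu\}$ is locally Lipschitz and extends $g$. Let $y$ attain the minimum, and let $y'$ be a point of $K$ nearest to $x$. Since $g(y')-g(y)\le A(2|x-y|)^\nu$, comparing $y$ with $y'$ gives $|x-y|^\nu\le2d(x,K)^\nu$. This gives the gradient bound. Finally, truncate at $\sup g$. ∎

## 3. An auxiliary result for Theorem 1

Put $\gamma_j=2^{-12\cdot4^j}$ for $j\ge1$. In the following proposition the weight $\omega$ is fixed, but $w$ may change with $j$.

**PROPOSITION 2.** *Let $\omega\ge0$ be a $1$-Lipschitz function on a closed unit square $Q_0$. There are numbers $m_j\ge0$ with $\sum_j16^jm_j\le C$, where $C$ is absolute, that have the following property. If $w$ is Lipschitz on $Q_0$ and $|\nabla w|\le\omega+\gamma_j$ almost everywhere, then the $\gamma_j$-neighborhood of $w(\{\omega\le\gamma_j\})$ has measure at most $m_j$.*

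*Proof.* For $t$ an integer power of $2$, put $\omega_t=(\omega/t)\mathbf 1_{\{\omega\le4t\}}$. Then $\sum_t\omega_t\le8$. Set
$$
e_j=\sum_{\ell=4^j}^{6\cdot4^j}\int_{Q_0}\omega_{2^{-\ell}}.
$$
Each $\ell$ occurs for at most two values of $j$, so $\sum_je_j\le16$. Fix $j$ and write $J=4^j$, $\gamma=\gamma_j$ and $K=\{\omega\le\gamma\}$.

*Step 1: one square.* Let $Q\subset Q_0$ be a dyadic square of side $r$. Let $t=\theta r\le r$ be a power of $2$ with $\gamma\le t^2$. We claim that $K\cap Q$ is covered by

- a set on which every admissible $w$ oscillates by at most $12t^2$, and
- dyadic subsquares of side $t$ with total area at most $\theta^{-1}\int_Q\omega_t$.

Call a horizontal or vertical cross-section of $Q$ *light* if the integral of $\omega_t$ over it is less than $t$. If no vertical section is light, then $r^2\le\theta^{-1}\int_Q\omega_t$, and we take all the subsquares.

Otherwise divide $Q$ into horizontal strips of height $t$. The strips containing no light horizontal section have total area at most $\theta^{-1}\int_Q\omega_t$. We take their subsquares.

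Let $x,x'\in K$ lie in the remaining strips. Move each vertically, by at most $t$, to a light horizontal section. Along these two segments $\omega\le2t$. Join the new points by a path along the two horizontal sections and a light vertical section.

The integral of $\omega_t$ over this path is less than $3t$. Passing from $\omega\le2t$ to $\omega=4t$ would contribute at least $4t$, because $\omega$ is $1$-Lipschitz. So $\omega<4t$ on the path, and the integral of $\omega$ over it is less than $3t^2$. Therefore
$$
|w(x)-w(x')|\le4t^2+3t^2+5\gamma\le12t^2,
$$
which proves the claim.

*Step 2: iteration.* For $-j\le i\le j$ put
$$
\theta_i=4^{i-j},\qquad n_i=2^{2j-|i|}.
$$
We construct families $\mathcal Q_i$ of dyadic squares with common side $2^{-\ell_i}$ and total area $b_i$. The family $\mathcal Q_{-j}$ consists of all dyadic subsquares of $Q_0$ of side $2^{-J}$.

Given $\mathcal Q_i$ with $i<j$, choose among the $n_i$ numbers $t=\theta_i2^{-\ell_i-m}$, $0\le m<n_i$, one that minimizes the integral of $\omega_t$ over $\bigcup\mathcal Q_i$. Subdivide $\mathcal Q_i$ into squares of side $t/\theta_i$ and apply Step 1 to each. The resulting squares of side $t$ form $\mathcal Q_{i+1}$.

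Each step increases $\ell_i$ by at most $n_i+4j$, whichever candidate is chosen. Since $\sum_i n_i\le3J$ and $8j^2\le2J$, all candidates $t$ lie in $[2^{-6J},2^{-J}]$. Thus $\gamma\le t^2$ throughout, and
$$
b_{i+1}\le(\theta_in_i)^{-1}\min\{e_j,8b_i\}=2^{|i|-2i}\min\{e_j,8b_i\}.
$$
Consequently
$$
b_i\le8^{1-i}e_j\quad(-j<i\le1),\qquad b_i\le8^{i-1}2^{-i(i-1)/2}e_j\quad(1\le i\le j). \tag{5}
$$

Step $i$ sets aside at most $b_i\theta_i^2/t^2$ sets of oscillation at most $12t^2$. The $\gamma$-neighborhoods of their images under $w$ have total measure at most $14\theta_i^2b_i$. On a square of $\mathcal Q_j$ that has side $t$ and meets $K$, the oscillation of $w$ is at most $5t^2$. These squares therefore contribute at most $14b_j=14\theta_j^2b_j$.

We may thus take $m_j=14\sum_i\theta_i^2b_i$. By (5) and $b_{-j}=1$,
$$
16^jm_j=14\sum_{i=-j}^j16^ib_i\le14\cdot16^{-j}+Ce_j.
$$
Summing over $j$ completes the proof. ∎

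## 4. Proof of Theorem 1

Let $v$ be good and put $\kappa=\kappa_j=\gamma_j^6$. For each level $y\in(0,h(\kappa)-3\kappa)$, take the curve $u$ given by Lemma 2 with $\tau=3$.

By Lemma 4 with $F=f$, $P=p$ and $\beta=\gamma_j^2$, the levels for which $V(u(1))\ge\gamma_j^2$ have measure at most $C\gamma_j$.

Every other level lies within $\kappa$ of $w(\Omega(v)\cap\{V\le\gamma_j^2\})$. Cover $\Omega(v)$ by finitely many unit squares. By Lemma 3 there are $c,c'\in(0,1]$, independent of $j$, such that on these squares $\omega=c\sqrt V$ is $1$-Lipschitz and $|\nabla(c'w)|\le\omega+\gamma_j$. Proposition 2 bounds the measure of these levels by $Cm_j$, where $m_j$ is summed over the squares.

Hence $h(\kappa_j)\le C(\gamma_j+m_j)$, and so
$$
\sum_j16^jh(\kappa_j)<\infty. \tag{6}
$$

Suppose that $\Omega(v)\ne D$. Lemma 1 and the monotonicity of $h$ give, for large $j$,
$$
\int_{1/\kappa_j}^{1/\kappa_{j+1}}\frac{\log T}{T\varphi(T)}\,dT\le C\,16^j\big(h(\kappa_j)+\kappa_j\big).
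$$
By (6), this contradicts (1). Thus $\Omega(v)=D$ for every good $v$, so $f$ has (ATP) with $H(f)=D$, and hence (WTP). ∎

## 5. Proof of Theorem 2

By Lemma 1, it suffices to prove for each good $v$ and all small $\kappa$ that
$$
h(\kappa)\le C\kappa^{1/2-1/k}\log(1/\kappa). \tag{7}
$$

*Step 1: a decomposition adapted to $W=V+\kappa$.* For a dyadic square $Q$ with center $x_Q$ and side $\rho_Q$, let $Q^*$ be the closed disc of radius $3\rho_Q$ about $x_Q$. Note that $Q'\subset Q$ implies $Q'^*\subset Q^*$.

Cover $\Omega(v)$ by $O(r^{-2})$ dyadic squares of side $r$, where $c\kappa^{1/k}\le r\le\kappa^{1/k}$. Choose $r$ so that, for each of these initial squares $Q_0$, the Taylor polynomial $\Pi$ of $W$ at $x_{Q_0}$ of degree $k-1$ satisfies $|W-\Pi|\le\kappa/10$ on $Q_0^*$.

Split a square into four whenever $\max_{Q^*}W>4\min_{Q^*}W$, and repeat. Since $\sqrt W$ is Lipschitz and at least $\sqrt\kappa$, only squares of side at least $c\sqrt\kappa$ are split. We claim that the final squares satisfy
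$$
\sum_Q\rho_Q\le Cr^{-1}\log(1/\kappa). \tag{8}
$$

Let $Q\subset Q_0$ be a split square of side $\rho$. On $Q^*$ we have $\Pi>0$ and $\max\Pi>3\min\Pi$. Thus $|\nabla\Pi|\ge\max_{Q^*}\Pi/(9\rho)$ somewhere in $Q^*$. Equivalence of norms on polynomials gives $|D^2\Pi|\le C\rho^{-2}\max_{Q^*}\Pi$ on $Q^*$. Hence
$$
|\nabla\Pi|/\Pi\ge1/(18\rho) \tag{9}
$$
on a subset of $Q^*$ of area at least $c\rho^2$.

The logarithmic derivative of a polynomial in one variable is the sum of $1/(t-\zeta)$ over its complex roots $\zeta$. So on a line parallel to the $i$th axis, the inequality $|\partial_i\Pi|/\Pi\ge1/(36\rho)$ holds on a set of length at most $C\rho$. By Fubini's theorem, (9) holds on a subset of $Q_0^*$ of area at most $Cr\rho$.

The discs $Q^*$ of a given size have bounded overlap. Hence $Q_0$ contains at most $Cr/\rho$ split squares of side $\rho$. Summing over the $O(\log(1/\kappa))$ sizes and over the initial squares proves (8).

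*Step 2: the levels belonging to one square.* Calibrated curves $u$ in $\Omega(v)$ have bounded speed. By the positivity of $\partial_u^2f$ and Lemma 3, they satisfy almost everywhere
$$
V+q\cdot u'+c|u'|^2\le f(u,u')=(p\circ u)'\le q\cdot u'+C\sqrt V\,|u'|.
$$
So $|u'|\le K\sqrt{V(u)}/3$ for some constant $K\ge1$.

For each $y\in(0,h(\kappa)-3\sqrt\kappa)$ take the curve given by Lemma 2 with $\tau=3/\sqrt\kappa$. Fix a final square $Q$ of side $\rho$, and let $Y_Q$ be the set of levels whose curves start in $Q$. We claim that
$$
\operatorname{mes}Y_Q\le C\rho\sqrt\kappa. \tag{10}
$$
Together with (8), this proves (7).

If $\max_{Q^*}W\le8\kappa$, then (10) follows from Lemma 3. Otherwise put $s=K\max_{Q^*}\sqrt W$. Then $s\ge\sqrt\kappa$ and $s^2/(8K^2)\le V\le s^2$ on $Q^*$. Write
$$
x=x_Q+\rho\xi,\qquad f(x,u)=V(x)+q(x)\cdot u+f_2(x,u).
$$
We estimate the three terms, taking $C^2$ norms in the variable $\xi\in B_3$.

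The function $V$ differs from its Taylor polynomial of degree $k-1$ by $O(\rho^k)=O(s^2)$ in $C^2$. Since $0\le V\le s^2$, equivalence of norms gives $\|V\|_{C^2}\le Cs^2$.

The field $q$ differs from its Taylor polynomial $q_0$ of degree $k-2$ by $O(\rho^{k-1})=O(s)$ in $C^2$. By Lemma 3, $|q_0-\nabla p|\le Cs$. On polynomial fields of degree at most $k-2$, the $L^\infty(B_3)$ distance to the gradients of Lipschitz functions is a seminorm whose kernel consists of the polynomial gradients. By equivalence of norms on the quotient space, there is a polynomial $\chi(x)$ with
$$
\|q-\nabla\chi\|_{C^2}\le Cs,\qquad\text{and hence}\qquad|\nabla(p-\chi)|\le Cs\ \text{ on }Q^*.
$$

For $|u|\le3s$, Taylor's formula in $u$ gives
$$
|f_2|+|\partial_xf_2|\le Cs^2,\qquad|\partial_uf_2|+|\partial_x\partial_uf_2|\le Cs,\qquad|\partial_u^2f_2|\le C.
$$
Also $\rho^2|\partial_x^2f_2|\le Cs^2$. For $k\ge4$ this holds because $|\partial_x^2f_2|\le Cs^2$. For $k=3$ it holds because $|\partial_x^2f_2|\le Cs$ and $\rho^2\le\kappa^{2/3}\le s$.

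It follows that
$$
F(\xi,\eta)=s^{-2}\big[f(x,s\eta)-s\nabla\chi(x)\cdot\eta\big]
$$
has $C^2$ norm at most $C$ on $B_3\times B_3$, and that $P(\xi)=(p-\chi)(x)/(s\rho)$ is $C$-Lipschitz.

Measure time in units of $\rho/s$. Then $\sigma$ is divided by $s\rho$, and (3) holds for $w/(s\rho)$ with $\kappa/s^2$ in place of $\kappa$. Since $3\rho/s\le\tau$, the rescaled curves belonging to $Y_Q$ are defined on $[0,3]$. Their speed is at most $1/3$ while they are in $B_3$, so they remain in $B_2$.

Lemma 4, with $R=2$ and $\beta=1/(8K^2)$, now gives $\operatorname{mes}Y_Q/(s\rho)\le C\sqrt\kappa/s$. This is (10). ∎

## 6. Proof of Theorem 3

We use Theorem 1.2 of Fathi, Figalli and Rifford (2009) in the following form. Let $L$ be a $C^2$ Tonelli Lagrangian on a compact three-dimensional manifold, with $L(\cdot,0)\in C^{3,1}$. Then the stationary points of its Aubry set have zero one-dimensional Hausdorff measure for the Mather semidistance.

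This has the following consequence.

(∗) *If $V\ge0$ is of class $C^{3,1}$ on $B_2\subset\mathbb R^3$, and $w$ is Lipschitz with $|\nabla w|^2\le V$ almost everywhere, then $w(B_1\cap\{V=0\})$ is a null set.*

Indeed, suppose that $V$ has a zero in $B_1$. After cutting off $w$ and increasing $V$ outside $B_1$, we may regard both as functions on a torus. For $L=|u|^2/4+V$, the stationary Aubry set is $\{V=0\}$. The inequality $|\nabla w\cdot u|\le L$ shows that $w$ is $1$-Lipschitz for the semidistance, and (∗) follows.

Let $m(\beta)$ be the supremum of the measures of the $\beta$-neighborhoods of $w(B_1\cap\{V\le\beta\})$. The supremum is taken over all $V\ge0$ with $\|V\|_{C^4(B_2)}\le1$ and all Lipschitz $w$ on $B_2$ with $w(0)=0$ and $|\nabla w|^2\le V+\beta$. The function $m$ is nondecreasing.

Moreover, $m(\beta)\to0$ as $\beta\to0$. To see this, take admissible pairs for a sequence $\beta_i\to0$. A subsequence converges uniformly to a pair as in (∗). The corresponding sets then eventually lie in any given neighborhood of a compact null set.

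Now let $f\in\mathcal A\cap C^4$, let $v$ be good, let $\kappa$ be small, and put $\beta=1/\log(1/\kappa)$. Apply Lemma 2 with $\tau=3$. Cover $\Omega(v)$ by unit balls and multiply $V$ and $w$ by small constants. Lemma 3 then shows that the levels with $V(u(1))<\beta$ have measure at most $Cm(\beta)$.

To each remaining level, Lemma 4 assigns a point satisfying (4). These points lie in $O(1/\beta)$ planar squares of side $1/2$. In one such square choose a maximal $\sqrt\kappa$-separated set $K$ of these points. By (4), the levels belonging to this square lie within $C\kappa$ of $w(K)$, and
$$
|w(x)-w(x')|\le C|x-x'|^2\qquad(x,x'\in K).
$$

Extend $w|_K$ to the plane by Lemma 5. Apply Proposition 2 to a small constant multiple of the extension, with $\omega=d(\cdot,K)$ and the largest $j$ such that $\gamma_j\ge\kappa$. The levels belonging to the square have measure at most $C16^{-j}\le C\beta^2$. Summing over the squares, we obtain
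$$
h(\kappa)+\kappa\le C\big(m(\beta)+\beta\big).
$$

Define $\varphi(T)=1$ for $T<e$, and
$$
\varphi(T)=\max\Big\{1,\ \big(m(1/\log T)+1/\log T\big)^{-1/2}\Big\}\qquad(T\ge e).
$$
This gauge is unbounded and does not depend on $f$. If $f$ had $(\mathrm{WTP})_\varphi$ with a turnpike $D\ne\Omega(v)$, Lemma 1 would give $1/\varphi(T)\le C/\varphi(T)^2$ for large $T$, which is impossible. ∎

## 7. An auxiliary construction for Theorems 4 and 5

We construct a homoclinic orbit of zero action that approaches $0$ through a sequence of mazes. Repeating the orbit destroys (WTP). The mazes make it costly to repeat it quickly.

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. The construction starts from the following data.

- Numbers $s_j$ decreasing strictly to $0$, and the slabs $S_j=\{s_{j+1}\le x_1\le s_j\}$.
- Arcs $\Gamma_j\subset B_{1/2}$, with diameters tending to $0$, that join $s_j\mathbf e_1$ to $s_{j+1}\mathbf e_1$ through the interior of $S_j$.
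- Functions $g_j:K_j\to[0,1]$, where $K_j=\Gamma_j\cup\{x_1\ge s_j\}\cup\{x_1\le s_{j+1}\}$. They equal $0$ on the first half-space and $1$ on the second, and satisfy
$$
|g_j(x)-g_j(y)|\le A_j|x-y|^{\nu_j},\qquad1\le\nu_j\le n. \tag{11}
$$
- Numbers $4\le T_1<T_2<\cdots$ tending to infinity. We put $\kappa_j=1/T_{j+1}$.

Take the boundary of the rectangle $[-2,2]\times[-3,0]$ in the $(x_1,x_2)$-plane. Replace the part of its top side in each $S_j$ by a simple polygonal arc that has the same ends, runs through the interior of $S_j$, and stays at distance less than $\kappa_j$ from $\Gamma_j$. Round all corners slightly. We obtain a Jordan curve $\Gamma$ through $0$, smoothly embedded away from $0$.

Put $\varrho(x)=\min\{1,d(x,\Gamma)\}$. Then $d(x,K_j)\le\varrho(x)+\kappa_j$ when $x_2>-2$. By Lemma 5, $g_j$ extends to a function $G_j:\mathbb R^n\to[0,1]$ with
$$
|\nabla G_j|\le CA_j(\varrho+\kappa_j)^{\nu_j-1}\quad\text{a.e. in }\{x_2>-2\}. \tag{12}
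$$

Let $Z=\{|x_1|<1,\ |x-x_1\mathbf e_1+3\mathbf e_2|<1/2\}$, a tube about the bottom side. Choose $X\in C_c^\infty$ that is tangent to $\Gamma\setminus\{0\}$, is nonzero there, and satisfies
$$
X(0)=0,\qquad X=\mathbf e_1\ \text{on }Z,\qquad|X|^2\le\kappa_j\ \text{on }S_j\cap\{x_2\ge-2\}.
$$
To obtain it, note that the set $\{x_1=0,\ x_2\ge-2\}$ meets $\Gamma$ only at $0$. Extend the unit tangent field smoothly to the complement of this set, with bounded support and value $\mathbf e_1$ on $Z$. Then multiply by a positive smooth function that equals $1$ on $Z$, is small enough on each $S_j\cap\{x_2\ge-2\}$, and decays fast enough at the omitted set.

For $m\ge0$ choose smooth functions $V_m:\mathbb R^n\to[0,1]$ with $|D^iV_m|\le C_i2^{im}$, equal to $0$ where $\varrho\le2^{-m-2}$ and to $1$ where $\varrho\ge2^{-m}$. Let $V_\infty\ge0$ be smooth, vanish on $B_5$, and equal $|x|^2$ for large $|x|$. Given a summable sequence $\epsilon_m>0$, put
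$$
V=V_\infty+\sum_{m\ge0}\epsilon_mV_m,\qquad f(x,u)=|u-X(x)|^2+V(x).
$$
Then $V$ vanishes exactly on $\Gamma$, and $V\ge\epsilon_m$ where $\varrho\ge2^{-m}$.

The supports of the derivatives of the $V_m$ have bounded overlap, so $V\in C^2$ if $\epsilon_m=o(4^{-m})$. Also $V\in C^k$ whenever $\sum_m\epsilon_m2^{km}<\infty$. Assumptions A(i)–A(iii) hold with $\psi(t)=t/2$ and $a$ large, and $\mu(f)=0$.

**LEMMA 6.** *The integrand $f$ does not have (WTP).*

*Proof.* The constant curve $0$ is a minimizer, so the only possible turnpike is $\{0\}$. The set $\Gamma\setminus\{0\}$ is a single orbit of $X$, and it tends to $0$ in both time directions. Join the ends of a long piece of this orbit to $0$ by segments traversed in unit time. This gives loops of arbitrarily small action that spend time $2$ in $Z$.

Since $f\ge0$, for every $\delta$ and $N$ there is therefore a $\delta$-approximate solution consisting of $N$ such loops followed by an arbitrarily long rest at $0$. For $\epsilon=1$ and any given $L$, its exceptional set has measure at least $2N$ once the rest lasts at least $L$. ∎

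**LEMMA 7.** *Suppose that $B\ge1$, $\kappa\ge\kappa_j$, and $|\nabla G_j|\le B\sqrt{V+\kappa}$ almost everywhere in $\{x_2>-2\}$. Then every $1$-approximate solution $z$ on $[0,T]$, $T\ge1$, with $|z(0)|,|z(T)|\le M$ satisfies*
$$
\operatorname{mes}E(z,\{0\},\epsilon,1)\le C(f,M,\epsilon)\,B\,(1+\kappa T).
$$

*Proof.* Comparison with a curve that rests at $0$ on $[1/2,T-1/2]$ gives $I^f(0,T,z)\le C$.

Let $\Theta(x_1)$ equal $1$ for $x_1\le-1$ and $0$ for $x_1\ge1$, and be affine in between. Let $\chi(x_2)$ equal $0$ for $x_2\le-2$ and $1$ for $x_2\ge-1$, and be affine in between. Put $G=\chi G_j+(1-\chi)\Theta$. Along $z$, almost everywhere,
$$
G'=\chi G_j'+\big[(G_j-\Theta)\chi'+(1-\chi)\Theta'\big],
$$
where primes denote time derivatives.

The first term vanishes unless $z\in S_j$ and $z_2>-2$. There $|z'|^2\le2|z'-X|^2+2\kappa$, so this term is at most $2B(f+\kappa)$.

The bracket vanishes unless $|z_1|<1$ and $z_2<-1$. In that region, outside $Z$, we have $V\ge c$, so the bracket is at most $C|z'|\le Cf$. In $Z$ it equals $-z_1'/2\le(f-1)/4$.

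Integrating and using $0\le G\le1$, we obtain
$$
\operatorname{mes}\{t:z(t)\in Z\}\le CB(1+\kappa T). \tag{13}
$$

Choose $\tau_0\ge1$ so that every orbit of $X$ in $\Gamma$ that meets $\{|x|\ge\epsilon\}$ during $[0,1]$ crosses all of $Z$ during $[-\tau_0,\tau_0]$. By Proposition 1(c), there is $\eta>0$ with the following property: any curve on $[-\tau_0,\tau_0]$ that has action at most $\eta$ and meets $\{|x|\ge\epsilon\}$ during $[0,1]$ spends time at least $1$ in $Z$. Otherwise a uniform limit of such curves would be an orbit in $\Gamma$ contradicting the choice of $\tau_0$.

The times $\tau$ for which the window $[\tau-\tau_0,\tau+\tau_0]$ leaves $[0,T]$, or carries action greater than $\eta$, have measure at most $2\tau_0(1+C/\eta)$. By Fubini's theorem, the other exceptional times have measure at most $2\tau_0\operatorname{mes}\{t:z(t)\in Z\}$. Now apply (13). ∎

## 8. Proof of Theorem 4

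We use Cesàro's variant of the Koch curve and keep track of the constants as its dimension approaches $2$.

**LEMMA 8.** *Let $0<\theta\le1/4$. There are $\nu\in(1,2)$ with $2-\nu\le6\theta$ and a continuous $\zeta:\mathbb R\to\mathbb C$ with $\zeta(0)=0$, $\zeta(t+1)=\zeta(t)+1$ and*
$$
|s-t|\le4\theta^{-2}|\zeta(s)-\zeta(t)|^\nu\qquad(s,t\in\mathbb R). \tag{14}
$$
*The set $\zeta([0,1])$ lies in the isosceles triangle $\Delta$ over $[0,1]$ with base angles $\pi/4-\theta$.*

*Proof.* Let $b$ be the apex of $\Delta$ and define $\nu$ by $2|b|^\nu=1$. Since $|b|^{-2}=2(1+\sin2\theta)$, we have
$$
\nu=\frac{2}{1+\log_2(1+\sin2\theta)},
$$
which gives the bounds on $\nu$.

The similarities $R_0(z)=b\bar z$ and $R_1(z)=b+(1-b)\bar z$ map $\Delta$ onto two subtriangles. These meet only at $b$, where they are separated by an angle $4\theta$. By the contraction principle there is a continuous $\zeta:[0,1]\to\Delta$, running from $0$ to $1$, with $\zeta(t)=R_0\zeta(2t)$ for $t\le1/2$ and $\zeta(t)=R_1\zeta(2t-1)$ for $t\ge1/2$. Extend it by $\zeta(t+1)=\zeta(t)+1$.

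On $[1/2,1]$ we have $\operatorname{Re}\zeta\ge1/2$. Self-similarity and symmetry therefore give
$$
|\zeta(t)|\ge\tfrac12t^{1/\nu},\qquad|\zeta(t)-1|\ge\tfrac12(1-t)^{1/\nu}\qquad(0\le t\le1).
$$
For $0\le s\le1/2\le t\le1$ it follows that
$$
|\zeta(s)-\zeta(t)|\ge\sin(4\theta)\max\{|\zeta(s)-b|,|\zeta(t)-b|\}\ge\tfrac\theta2(t-s)^{1/\nu}.
$$
By self-similarity, (14) holds for all $s,t\in[0,1]$.

The same argument applies to adjacent unit intervals, whose triangles are separated by an angle of at least $\pi/2$. If the integer parts of $s$ and $t$ differ by $m\ge2$, then $|\zeta(s)-\zeta(t)|\ge m-1$ and $|s-t|\le m+1$, so (14) holds again. ∎

*Proof of Theorem 4.* Put $T_j=2^{4^j}$ and $\theta_j=4^{-j}$. Since $\varphi$ is nondecreasing and the integral in (1) converges, the numbers
$$
b_j=16^j/\varphi(T_j)+2^{-j}
$$
are summable. Choose $\eta_j\in(0,1]$ decreasing to $0$ so slowly that $\sum_jb_j\eta_j^{-2}<\infty$. Put
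$$
a_j=cb_j\eta_j^{-2},\qquad N_j=\lceil\eta_j/(10a_j)\rceil,\qquad s_j=4\sum_{i\ge j}a_i,
$$
with $c$ so small that $\sum_ja_j\le1/40$. Then $N_ja_j\le1/8$, $N_ja_j\to0$ and $N_j\le C2^j$.

Let $\zeta_j,\nu_j$ be given by Lemma 8 for $\theta_j$. The arc $\Gamma_j$ consists of four pieces:

1. the horizontal segment from $(s_j,0)$ to $(s_{j+1}+2a_j,0)$;
2. a copy of $\zeta_j([0,N_j])$, scaled by $a_j$, that runs upward from this point and bulges to the right;
3. the horizontal segment from its upper end to $(s_{j+1}+a_j,N_ja_j)$;
4. the segment from there to $(s_{j+1},0)$.

Let $g_j=0$ on the first piece, $g_j=t/N_j$ at the point of the second piece with parameter $t$, and $g_j=1$ on the last two pieces. We check (11) with
$$
A_j=C\theta_j^{-2}N_j^{-1}a_j^{-2}.
$$

For two points of the second piece it follows from (14). Suppose that $x$ lies on the second piece and $y$ lies on a horizontal piece attached at the end $x'$. Then $g_j(y)=g_j(x')$ and $|x-y|\ge|x-x'|/\sqrt2$, so (14) applies again. All other pairs in $K_j$ with different values of $g_j$ are at distance at least $a_j$. For them (11) holds because $N_j\le C\theta_j^{-2}$.

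Since $N_ja_j\ge\eta_j/10$, we have
$$
A_j\le C\,16^j\eta_j/b_j\le C\eta_j\varphi(T_j). \tag{15}
$$

Perform the construction of Section 7 with $\epsilon_m=\eta_{j(m)}^24^{-m}$, where $j(m)$ is the least $j$ such that $\sqrt{\kappa_j}\le2^{1-m}$. Then $V\in C^2$, and $V\ge\eta_j^2\varrho^2/4$ wherever $\varrho\ge\sqrt{\kappa_j}$. Consequently
$$
\eta_j(\varrho+\sqrt{\kappa_j})\le C\sqrt{V+\kappa_j}.
$$
Moreover,
$$
(\varrho+\sqrt{\kappa_j})^{\nu_j-2}\le\kappa_j^{-3\theta_j}=2^{12}.
$$
Together with (12) and (15), these inequalities give
$$
|\nabla G_j|\le C\varphi(T_j)\sqrt{V+\kappa_j}\quad\text{a.e. in }\{x_2>-2\}.
$$

For $T\in[T_j,T_{j+1}]$ we have $\kappa_jT\le1$. Lemma 7 therefore bounds the measure of the exceptional set by $C\varphi(T_j)\le C\varphi(T)$. For $T\le T_1$ the bound is trivial. Thus $f$ has $(\mathrm{WTP})_\varphi$ with turnpike $\{0\}$, and by Lemma 6 it is a $\varphi$-example. ∎

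## 9. Proof of Theorem 5

Let $1<\nu<n$. By Assouad (1983, Section 4), there is a map $\zeta:[0,1]\to\mathbb R^n$ with
$$
c|s-t|\le|\zeta(s)-\zeta(t)|^\nu\le C|s-t|.
$$
Passing to a subarc, we may assume that its ends realize its diameter. The arc then lies between the two hyperplanes through its ends that are orthogonal to its chord.

Put $s_j=2^{-j-2}$. Form $\Gamma_j$ from the segment joining $s_j\mathbf e_1$ to $s_{j+1}\mathbf e_1$ by replacing its middle third with a similar copy of this arc. Let $g_j$ be the normalized parameter on the copy, $0$ before it and $1$ after it.

A point of the copy is at least as far from either straight piece as from the end at which that piece is attached. Its distance from the two half-spaces is at least $(s_j-s_{j+1})/3$. Hence (11) holds with $\nu_j=\nu$ and $A_j=C2^{jn}$.

Let $\varphi_0$ be any unbounded gauge. Choose the numbers $T_j$ so that $\varphi_0(T_j)\ge2^{jn}$.

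Suppose first that $k<\infty$. Take $k'>k$ and $\epsilon_m=2^{-k'm}$. Then $V\in C^k$ and $V\ge c\varrho^{k'}$. For $T\in[T_j,T_{j+1}]$ and $\kappa=1/T$, (12) gives
$$
|\nabla G_j|\le C2^{jn}(\varrho+\kappa^{1/k'})^{\nu-1}\le C\varphi_0(T)\,T^{\alpha_0}\sqrt{V+\kappa},
\qquad\alpha_0=\max\Big\{0,\ \frac12-\frac{\nu-1}{k'}\Big\}.
$$
By Lemma 7, the exceptional set has measure at most $C\varphi_0(T)T^{\alpha_0}$.

In case (i), choose $\nu$ and $k'$ so that $\alpha_0=0$, and take $\varphi_0=\varphi$. In case (ii), choose them so that $\alpha_0<\alpha$, and take $\varphi_0(T)=\max\{1,T^{\alpha-\alpha_0}\}$.

If $k=\infty$, take $\epsilon_m=2^{-m^2}$, so that $V\in C^\infty$. Then
$$
|\nabla G_j|\le C2^{jn}\le C\varphi_0(T)\,T^{1/2}\sqrt{V+1/T},
$$
and the same argument applies with $\alpha_0=1/2$.

In every case $f$ has $(\mathrm{WTP})_\varphi$ with turnpike $\{0\}$, and Lemma 6 completes the proof. ∎
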